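# LOCAL OPTIMA OF THE OUT-OF-ROUNDNESS AND LARGEST EMPTY SPHERE PROBLEMS: TIGHT BOUNDS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the order of the largest number of local optima of three problems on $m$ points that affinely span $\mathbb R^n$, for every fixed $n\ge3$. The out-of-roundness problem has $\Theta(m^{2\lfloor n/2\rfloor})$ local minima in the worst case if the center must lie in the convex hull of the points, and $\Theta(m^{\lfloor n/2\rfloor+1})$ if the center is free. The largest empty sphere problem with center in the hull has $\Theta(m^{n-1})$ local maxima in the worst case. The Voronoi diagram clipped to the hull likewise has up to $\Theta(m^{n-1})$ vertices, although the whole diagram has size $O(m^{\lceil n/2\rceil})$. The lower bounds hold for points arbitrarily close to a sphere. For $n\ge4$ we solve the two constrained problems in a number of arithmetic operations matching these bounds, apart from a factor $\log m$ for the largest empty sphere when $n=4$.

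## 1 Introduction

Let $S\subset\mathbb R^n$ be a set of at most $m$ points, called *sites*, with convex hull $C(S)$. Put
$$R(p)=\max_{s\in S}\|p-s\|,\qquad r(p)=\min_{s\in S}\|p-s\|.$$
Our subject is the *out-of-roundness problem*
$$(1.1)\qquad\left|\begin{array}{ll}\min&R(p)-r(p)\\ \text{s.t.}&p\in C(S),\end{array}\right.$$
together with its relaxation
$$(1.2)\qquad \min\{R(p)-r(p)\mid p\in\mathbb R^n\}$$
and the *largest empty sphere problem*
$$(1.3)\qquad \max\{r(p)\mid p\in C(S)\}.$$

In the plane these problems are handled through Voronoi diagrams [7, 10, 15]. Dai, Shi and Yamamoto [5] pointed out that the cost of the diagrams has an exponent of about $n/2$, and that it was unclear whether the planar methods for (1.1) extend to $n>2$. They assumed that the solution of (1.2) lies in $C(S)$ and treated (1.2) as a program with multiple reverse convex constraints. Shi and Yamamoto [14] took a related approach to (1.3).

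Chan [3] later solved (1.2) in time $O(m^{\lfloor n/2\rfloor+1})$ by lifting it to a polyhedron in $\mathbb R^{n+2}$. Its local minima were characterized by García-López, Ramos and Snoeyink [9], and Devillers and Ramos [6] showed that there can be quadratically many in the plane. Edelsbrunner and Pach [8] found the worst-case order of the Betti numbers of a union of congruent balls; the largest order is $m^{\lceil n/2\rceil}$. These results do not involve the constraint $p\in C(S)$. With the constraint, the best bound we know in general dimension is the $O(m^n)$ algorithm of Li and Nikolov [11] for (1.3).

We show that the constraint nearly doubles the exponent in the number of local optima. Throughout, we suppose that

(A1) the dimension $n\ge3$ is fixed, and implied constants may depend on it;

(A2) $\operatorname{int}C(S)\ne\emptyset$.

Theorems 3.3 and 4.3 then give the following orders.

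| Problem | Largest number of local optima |
|---|---|
| (1.1) | $\Theta(m^{2\lfloor n/2\rfloor})$ |
| (1.2) | $\Theta(m^{\lfloor n/2\rfloor+1})$ |
| (1.3) | $\Theta(m^{n-1})$ |

The lower bounds persist if the sites lie arbitrarily close to a sphere and only nearly optimal local optima are counted. Thus the planar method, which lists the vertices of a diagram clipped to the hull, does extend to higher dimensions, but for $n\ge4$ it cannot run in time proportional to the size of the unclipped diagram. Theorem 3.4 gives an implementation that is worst-case optimal for such listing when $n\ge5$, and it lowers the bound of [11] to $O(m^{n-1})$. We prove no lower bound on the time needed to find only one global optimum.

Our construction draws on known ideas. Amenta and Ziegler [1] showed that a polytope with $m$ facets can have a planar shadow with $\Theta(m^{\lfloor n/2\rfloor})$ vertices. We need a dual version with prescribed vertices. We obtain it by folding, in the manner of Ben-Tal and Nemirovski [2] and of Yarotsky's tent-map approximation of the square [16]. We also replace single sites by short arcs of sites, a device similar to that of [8].

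Section 2 develops these two operations. Section 3 contains the algorithm and the upper bounds. Section 4 builds the extremal instances and derives two further consequences.

## 2 Folding and splitting operations

Fix an integer $M\ge2$ and a number $w\in(0,1/2)$, and let
$$g=\lfloor n/2\rfloor,\qquad N=M^g,\qquad \rho=1+w/2.$$
Define
$$\ell_j(t)=(2j+1)t-j(j+1),\qquad \varphi(t)=\max_{j\in\mathbb Z}\ell_j(t).$$
The convex function $\varphi$ interpolates $t^2$ linearly between consecutive integers. The difference $\varphi(t)-t^2$ is nonnegative, even and $1$-periodic. It equals $0$ at integers and $1/4$ at half-integers. On $[0,M]$ only $\ell_0,\dots,\ell_{M-1}$ are needed.

### 2.1 Folding

We first produce $N$ pieces of $\varphi$ from $O(M)$ points.

**Lemma 2.1** *Let $b$ be a positive integer and $T(t)=\operatorname{dist}(t,2b\mathbb Z)$. If a random variable $X$ takes finitely many values in $b\mathbb Z$, then*
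$$\mathbb E[X^2-T(X)^2]+\varphi(\mathbb E\,T(X))\ge\varphi(\mathbb EX).$$
*Equality holds if $X$ is supported on two consecutive multiples of $b$.*

*Proof.* Put $\eta=\mathbb EX$ and $t=T(\eta)\in[0,b]$. Choose a subgradient $\mu\in[0,2b]$ of $\varphi$ at $t$, so that
$$\varphi(\mathbb E\,T(X))-\mu\,\mathbb E\,T(X)\ge\varphi(t)-\mu t.\tag{2.1}$$
On $b\mathbb Z$ we have $T^2=bT$. Hence the sequence $x^2-T(x)^2+\mu T(x)$, $x\in b\mathbb Z$, has second differences $2b^2\pm2b(\mu-b)\ge0$. Among distributions with mean $\eta$, its expectation is therefore smallest for one supported on two consecutive multiples of $b$. For that distribution $\mathbb E\,T(X)=t$ and $\mathbb EX^2=\eta^2+t(b-t)$. Thus
$$\mathbb E[X^2-T(X)^2+\mu T(X)]\ge\eta^2-t^2+\mu t.\tag{2.2}$$
Add (2.1) and (2.2). The right side is $\eta^2-t^2+\varphi(t)$, which equals $\varphi(\eta)$ because $t\equiv\pm\eta\pmod 1$. Both inequalities are equalities for the two-point distribution. □

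For a finite set $V$ of points $(\eta,\zeta,y)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$, let
$$\Phi(\eta,y)=\min\{\zeta\mid(\eta,\zeta,y)\in C(V)\},$$
with $\min\emptyset=+\infty$. On its domain, $\Phi$ is the maximum of finitely many affine functions.

**Lemma 2.2** *There is a set $V$ of $O(M)$ points such that*

*(i) every point of $V$ has $\zeta\ge0$ and $1+w/3\le\|y\|\le1+2w/3$;*

*(ii) for each $\eta\in\{0,N\}$ and each $y=\pm\rho e_i$, $i=1,\dots,n-2$, some point $(\eta,\zeta,y)$ lies in $V$, so $\Phi$ is finite and continuous on $[0,N]\times\{\|y\|_1\le1\}$;*

*(iii) $\Phi(\eta,0)=\varphi(\eta)$ for $0\le\eta\le N$.*

*Proof.* For $n=3$ take the points $(j,j^2,\pm\rho)$, $j=0,\dots,M$.

Let $n\ge4$, so that $g\ge2$. Put $b_i=M^{g-i}$ for $i=1,\dots,g$. Let $T_i(t)=\operatorname{dist}(t,2b_i\mathbb Z)$ for $i<g$, and let $T_g=0$. In $\mathbb R^{g-1}$ take the vertices $a_1,\dots,a_g$ of a regular simplex with center $0$ and circumradius $\rho$. Let $e'_1,\dots,e'_{g-1}$ be the standard basis, and put $e'_0=e'_g=0$.

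For each *level* $i=1,\dots,g$ and each $t\in\{0,b_i,\dots,Mb_i\}$ form the point with
$$\eta=\begin{cases}gt&(i=1),\\0&(i>1),\end{cases}\qquad\zeta=g\,(t^2-T_i(t)^2),\qquad y=\bigl(a_i,\ \kappa(te'_{i-1}-T_i(t)e'_i)\bigr).$$
If $n$ is odd, append a zero to $y$. For small $\kappa>0$, (i) holds.

A convex combination of these points has $y=0$ exactly when each level has total weight $1/g$ and the random variables $X_i$ describing $t$ within the levels satisfy
$$\mathbb EX_{i+1}=\mathbb E\,T_i(X_i)\qquad(i<g).$$
For such a combination,
$$\eta=\mathbb EX_1,\qquad \zeta=\sum_{i=1}^g\mathbb E[X_i^2-T_i(X_i)^2].$$
By Lemma 2.1, the $i$th term is at least $\varphi(\mathbb EX_i)-\varphi(\mathbb EX_{i+1})$ for $i<g$. The last term is $\mathbb E\varphi(X_g)\ge\varphi(\mathbb EX_g)$. Hence $\zeta\ge\varphi(\eta)$.

Given $\eta\in[0,N]$, we obtain equality by supporting each $X_i$ in turn on two consecutive values of its level. This is possible since $0\le T_i\le b_i=Mb_{i+1}$. This proves (iii).

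Finally, add the points required by (ii), with $\zeta\ge0$ so large that they lie above all the affine functions defining $\Phi$. This leaves $\Phi$ unchanged on its former domain. □

### 2.2 Sharp points

We minimize either $f=R-r$ or $f=-r$. A *base instance* is a finite set $S_0\subset\mathbb R^D$, taken with or without a *floor* $z\ge0$. Here $z$ is the first coordinate, and $e$ is its unit vector.

For a point $p^*\in\mathbb R^D$, let $I$ and $O$ be the sets of nearest and farthest sites, at distances $0<r_0<R_0$. If $f=-r$, we set $O=\emptyset$ and $R_0=\infty$ and omit all terms involving $O$. Put
$$d_q=\|q-p^*\|,\qquad u_q=\frac{q-p^*}{d_q},\qquad\gamma=\frac1{2r_0}-\frac1{2R_0}>0.$$
We call $p^*$ *sharp* if the following hold.

(S1) There are positive weights $\lambda_q$, summing to one on each of $I$ and $O$, such that
$$\sum_{q\in I}\lambda_qu_q-\sum_{q\in O}\lambda_qu_q=\lambda_0e.$$
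With a floor, $z(p^*)=0$ and $\lambda_0>0$. Without a floor, $\lambda_0=0$.

(S2) Fix one site in each of $I$ and $O$, and subtract its vector $u_q$ from those of the other sites in the same set. These differences, together with $e$ if there is a floor, form a basis of $\mathbb R^D$.

(S3) $r_0<1+w/3-\|p^*\|$ and $R_0>1+2w/3+\|p^*\|$.

(S4) If there is a floor, every site has $z>0$. Moreover, the coordinates other than $z$ have $\ell_1$-norm less than one at every site and at $p^*$.

### 2.3 Splitting

Choose a set $K\subseteq I\cup O$ of $k$ nonzero sites with $q^\top p^*=0$. Choose constants $c_q>0$ for $q\in K$, and $c_0>0$ if there is a floor.

We add one coordinate, with unit vector $e_q$, for each $q\in K$. If there is a floor, we add one further coordinate $x$ and write $y$ for all coordinates other than $x$ and $z$. The resulting dimension, $D+k$ or $D+k+1$, is required to be $n$. We identify $\mathbb R^D$ with a subspace of $\mathbb R^n$.

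For $\delta>0$, the set $S_\delta\subset\mathbb R^n$ consists of the following sites.

1. The sites of $S_0\setminus K$.
2. For each $q\in K$ and $j=0,\dots,M-1$, the site $(1+\delta^2h)q+\delta\beta e_q$. The numbers $h$ and $\beta$ are determined by the identity in $t$
$$2h\|q\|^2+\beta^2-2\beta t=\pm c_q\ell_j(t),\tag{2.3}$$
with the plus sign for $q\in O$ and the minus sign for $q\in I$.
3. With a floor, the points $(x,z,y)=(\delta\eta,\delta^2c_0\zeta,y)$ for $(\eta,\zeta,y)\in V$. Without a floor, the $2n$ points $\pm\rho e_i$.

The third group ensures (A2). The *feasible set* is $C(S_\delta)$ if there is a floor, and $\mathbb R^n$ otherwise.

Let $\xi$ have components $\xi_q\in[0,M]$ for $q\in K$, and also $\xi_0\in[0,N]$ if there is a floor. Denote this box by $\Xi$, and define
$$\Gamma(\xi)=\sum_{q\in K}\frac{\lambda_qc_q}{2d_q}\varphi(\xi_q)+\lambda_0c_0\Phi(\xi_0,y(p^*))-\gamma\|\xi\|^2.$$
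Here and below, floor terms are omitted when there is no floor. The constants *match* $p^*$ if
$$\Bigl|\Gamma(\xi)/\gamma-\sum_i\bigl(\varphi(\xi_i)-\xi_i^2\bigr)\Bigr|\le\frac1{16}\qquad(\xi\in\Xi).\tag{2.4}$$
When $p^*=0$, the left side vanishes for
$$c_q=2d_q\gamma/\lambda_q,\qquad c_0=\gamma/\lambda_0.\tag{2.5}$$

**Lemma 2.3** *Suppose that $p^*$ is sharp and the constants match it. Let $J=(M-1)^k(N-1)$ with a floor and $J=(M-1)^k$ without one. For all small $\delta$, the objective $f_\delta$ of $S_\delta$ has at least $J$ local minima on the feasible set. They tend to $p^*$, and their values to $f(p^*)$, as $\delta\to0$. Moreover, some sublevel set of $f_\delta$ in the feasible set has at least $J$ connected components.*

*Proof.* Write $p=(p^*+\delta^2v,\delta\xi)$, with $\xi\in\Xi$ and $v$ in a bounded subset of $\mathbb R^D$. All estimates below are uniform on such sets.

By (S3), only sites arising from $I$ can be nearest to $p$, and only those arising from $O$ can be farthest. For a site $s$ of the second group, (2.3) and $q^\top p^*=0$ give
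$$\|p-s\|^2=d_q^2+\delta^2\bigl(-2d_qu_q^\top v+\|\xi\|^2\pm c_q\ell_j(\xi_q)\bigr)+O(\delta^4).$$
For an unsplit site the term $c_q\ell_j$ is absent. Put $\psi_q=c_q\varphi(\xi_q)/(2d_q)$ for $q\in K$ and $\psi_q=0$ otherwise. Taking square roots, we obtain
$$\frac{f_\delta(p)-f(p^*)}{\delta^2}\longrightarrow F(v,\xi)=\max_{q\in I}(u_q^\top v+\psi_q)+\max_{q\in O}(-u_q^\top v+\psi_q)-\gamma\|\xi\|^2.$$

Let $\sigma=e^\top v-c_0\Phi(\xi_0,y(p^*))$. Compare each maximum with the $\lambda$-weighted average of its terms. By (S1),
$$F=\Gamma(\xi)+\lambda_0\sigma+(\max\nolimits_I-\operatorname{avg}_I)+(\max\nolimits_O-\operatorname{avg}_O).$$
By (S2), there is a unique $v(\xi)$ at which $\sigma=0$ and the terms within each maximum agree, and it is continuous in $\xi$. Since the weights are positive, (S2) also gives $c>0$ with
$$F(v(\xi),\xi)=\Gamma(\xi),\qquad F(v,\xi)\ge\Gamma(\xi)+c\|v-v(\xi)\|\quad\text{if }\sigma\ge0.\tag{2.6}$$

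If there is a floor, we must relate $\sigma$ to feasibility. For small $\delta$, all sites lie in the convex set
$$\{z\ge\delta^2c_0\Phi(x/\delta,y)\}.$$
This holds by definition for the third group. It holds for the other sites by (S4) and Lemma 2.2(ii), since they have $x=0$. Hence every feasible $p$ has $\sigma\ge-o(1)$. Conversely, points with $z=\delta^2c_0\Phi(x/\delta,y)$ lie in the hull of the third group. So changing the first coordinate of $v(\xi)$ by $o(1)$ produces a feasible point.

Now let $\xi^*$ be one of the $J$ integer points in the interior of $\Xi$, and consider the compact region
$$\|\xi-\xi^*\|_\infty\le1/2,\qquad\|v\|\le\Lambda.$$
By (2.4), $F(v(\xi^*),\xi^*)\le\gamma/16$. If $\Lambda$ is large, (2.4) and (2.6) give $F\ge3\gamma/16$ at every boundary point of the region with $\sigma\ge0$.

For small $\delta$, therefore, $f_\delta<f(p^*)+\gamma\delta^2/8$ at some feasible point of the region, while $f_\delta>f(p^*)+\gamma\delta^2/8$ at all its feasible boundary points. The interior of the region thus contains a local minimum and a whole component of the corresponding sublevel set. These interiors are pairwise disjoint. □

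## 3 Algorithm

Put $L_s(p)=\|s\|^2-2s^\top p$, so that $\|p-s\|^2=\|p\|^2+L_s(p)$. We use the standard lifting of the Voronoi diagram and the lifting of [3]:
$$Q_1=\{(p,B)\mid B\le L_s(p),\ s\in S\},\qquad Q_2=\{(p,A,B)\mid B\le L_s(p)\le A,\ s\in S\}.$$
The *lift* of $p$ has $B=\min_sL_s(p)$ and $A=\max_sL_s(p)$. Take $\nu=1$ for (1.3) and $\nu=2$ for (1.1).

**Algorithm**

**begin**
&emsp;$Z:=\emptyset$;
&emsp;**for** each vertex or edge $E$ of $Q_\nu$ **do**
&emsp;&emsp;add to $Z$ the vertices of $E\cap(C(S)\times\mathbb R^\nu)$;
&emsp;triangulate the boundary of $C(S)$, using sites as vertices;
&emsp;**for** each $(n-2)$-simplex $\Delta$ of the triangulation **do**
&emsp;&emsp;add to $Z$ the vertices of $Q_\nu\cap(\Delta\times\mathbb R^\nu)$;
&emsp;return the best point of $Z$, using $r=\sqrt{\|p\|^2+B}$ and $R=\sqrt{\|p\|^2+A}$
**end.**

### 3.1 Validity and size of the list

We use the upper bound theorem [12] in two standard forms. For fixed $d$, a polyhedron defined by $O(m)$ inequalities in $\mathbb R^d$ has $O(m^{\lfloor d/2\rfloor})$ faces. The boundary of a $d$-polytope with $m$ vertices has a triangulation without new vertices consisting of $O(m^{\lfloor d/2\rfloor})$ simplices. Both can be computed in $O(m\log m+m^{\lfloor d/2\rfloor})$ arithmetic operations [4], with degeneracies handled by symbolic perturbation.

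**Lemma 3.1** *Every local optimum of (1.1) or (1.3) lifts to a vertex of $Q_\nu\cap(C(S)\times\mathbb R^\nu)$. Every local minimum of (1.2) lifts to a vertex of $Q_2$.*

*Proof.* Call a *cell* the set of feasible points with a prescribed nearest site and, for (1.1) and (1.2), a prescribed farthest site. Lifting maps each cell affinely onto a face of the polyhedron in question. It suffices to show that a local optimum $p$ is a vertex of some cell. For (1.3) this follows from the strict convexity of $\|p-s\|^2$.

For the other problems let $\theta=R(p)-r(p)$. If $\theta=0$, all inequalities of $Q_2$ are tight at the lift, which is then a vertex by (A2).

Let $\theta>0$. The full-dimensional cells cover the feasible set. Choose one containing $p$, with farthest site $s^+$ and nearest site $s^-$. We have $\theta<\|s^+-s^-\|$, since otherwise local minimality would force all nearby points of the cell onto the line through $s^+$ and $s^-$.

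On the cell, $R(p')-r(p')\ge\theta$ is equivalent to
$$\chi(p'):=2\theta\|p'-s^-\|+\theta^2+L_{s^-}(p')-L_{s^+}(p')\le0.$$
The function $\chi$ is convex and $\chi(p)=0$. If $p$ were the midpoint of a short segment in the cell, $\chi$ would vanish on that segment. The distances to $s^-$ and $s^+$ would then be affine on it, with constant difference $\theta$. Its line would contain both sites, and $\theta=\|s^+-s^-\|$ would follow. This is a contradiction. □

**Lemma 3.2** *Fix $\nu\ge0$. Let $C\subset\mathbb R^n$ be a full-dimensional polytope with at most $m$ vertices, and let $Q\subseteq\mathbb R^{n+\nu}$ be defined by $O(m)$ inequalities. Applied to $Q$ and $C$, the two loops of the algorithm list every vertex of $Q\cap(C\times\mathbb R^\nu)$. The list has size*
$$O\bigl(m^{\lfloor n/2\rfloor+\lfloor(n+\nu)/2\rfloor-1}\bigr).$$

*Proof.* Let $v$ be such a vertex, with projection $p\in C$. Let $E$ be the smallest face of $Q$ containing $v$, and $F$ the smallest face of $C$ containing $p$.

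Suppose that $\dim F\ge n-1$. If $\dim E\ge2$, the affine hulls of $E$ and $F\times\mathbb R^\nu$ share a line through $v$. As $v$ is in the relative interior of both sets, it could not be a vertex. Hence $\dim E\le1$, and the first loop lists $v$. That loop lists at most two points for each $E$, and so $O(m^{\lfloor(n+\nu)/2\rfloor})$ in all.

Suppose that $\dim F\le n-2$. Then $p$ lies in an $(n-2)$-simplex $\Delta$ of the triangulation. The point $v$ remains a vertex of the smaller polyhedron $Q\cap(\Delta\times\mathbb R^\nu)$, so the second loop lists it. This polyhedron is defined by $O(m)$ inequalities in dimension $n+\nu-2$, and there are $O(m^{\lfloor n/2\rfloor})$ choices of $\Delta$. □

The *clipped Voronoi diagram* consists of the intersections of the Voronoi cells with $C(S)$. Its vertices lift to the vertices of $Q_1\cap(C(S)\times\mathbb R)$.

**Theorem 3.3** *Under (A1) and (A2), Problems (1.1), (1.2) and (1.3) have*
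$$O(m^{2\lfloor n/2\rfloor}),\qquad O(m^{\lfloor n/2\rfloor+1}),\qquad O(m^{n-1})$$
*local optima, respectively. The clipped Voronoi diagram has $O(m^{n-1})$ vertices.*

*Proof.* Combine Lemma 3.1 with Lemma 3.2 for $\nu=2$ and $\nu=1$, and with the upper bound theorem for $Q_2$. □

**Theorem 3.4** *Under (A1) and (A2), let $n\ge4$. The algorithm solves (1.1) in $O(m^{2\lfloor n/2\rfloor})$ arithmetic operations. It solves (1.3) in $O(m^{n-1})$ operations if $n\ge5$, and in $O(m^3\log m)$ if $n=4$.*

*Proof.* Every listed point is a vertex of $Q_\nu\cap(X\times\mathbb R^\nu)$ for some polytope $X\subseteq C(S)$, so it is the lift of a feasible point. By Lemmas 3.1 and 3.2, the list contains a global optimum. Two objective values can be compared in $O(1)$ operations by repeated squaring.

Intersecting a line with $C(S)$ amounts, by duality, to solving linear programs with $O(m)$ constraints in fixed dimension. This takes $O(m)$ operations [13]. The first loop therefore costs $O(m^{\lfloor(n+\nu)/2\rfloor+1})$, and the second costs
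$$O\bigl(m^{\lfloor n/2\rfloor}(m\log m+m^{\lfloor(n+\nu)/2\rfloor-1})\bigr).$$
Since $\lfloor n/2\rfloor\ge2$, the stated bounds follow. □

## 4 Extremal instances

In each construction we fix $M$, $w$ and $V$ first, then the base instance, and $\delta$ last. Every resulting set has $O(M)$ sites, with a constant depending only on $n$.

**Lemma 4.1** *Splitting gives $\Omega(M^{n-1})$ local maxima of (1.3) for $n\ge3$. For $n\ge5$ it gives $\Omega(M^{2\lfloor n/2\rfloor})$ local minima of (1.1) and $\Omega(M^{\lfloor n/2\rfloor+1})$ local minima of (1.2).*

*Proof.* For $D\ge2$, let $a_1,\dots,a_D$ be unit vectors forming a regular simplex with center $0$ in $e^\perp\subset\mathbb R^D$. Put $\tau=1/(2n)$ and $q_l=\sqrt{1-\tau^2}\,e+\tau a_l$. For $D=1$ put $q_1=e$. Take $p^*=0$ in the following base instances.

| Problem | $D$ | $I$ | $O$ | Floor | $k$ |
|---|---|---|---|---|---|
| (1.3) | $\lfloor n/2\rfloor$ | all $q_l$ | none | yes | $\lceil n/2\rceil-1$ |
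| (1.1) | $\lceil n/2\rceil-1$ | $e$ | all $(1+w)q_l$ | yes | $\lfloor n/2\rfloor$ |
| (1.2) | $\lceil n/2\rceil-1$ | all $a_l$ | $\pm(1+w)e$ | no | $\lfloor n/2\rfloor+1$ |

In the last two rows $D\ge2$, because $n\ge5$. Uniform weights on $I$ and $O$ satisfy (S1), with $\lambda_0$ equal to $e^\top q_1$, $1-e^\top q_1$ and $0$, respectively. The differences of the simplex vertices from a fixed one form a basis of $e^\perp$, and the floor or the pair $\pm e$ supplies the remaining direction. This gives (S2). Conditions (S3) and (S4) are immediate.

The rows contain $D$, $D+1$ and $D+2$ sites, in each case at least $k$. Split any $k$ of them, using the constants (2.5). The resulting dimension is $n$, and Lemma 2.3 with $N=M^{\lfloor n/2\rfloor}$ gives the counts. □

In dimensions three and four we use a base instance with many sharp points.

**Lemma 4.2** *The bounds of Lemma 4.1 for (1.1) and (1.2) also hold for $n=3,4$.*

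*Proof.* Let $D=2$, $e=(1,0)$ and $u(\theta)=(\cos\theta,\sin\theta)$. For small $\alpha>0$ take the sites
$$e\qquad\text{and}\qquad e+w\,u((2i+1)\alpha),\quad i=-1,\dots,M-1.$$
For $j=0,\dots,M-1$ put $\theta_j=2j\alpha$ and $p^j=(0,-\tan\theta_j)$.

The site nearest to $p^j$ is $e$, at distance $r_0=1/\cos\theta_j$ in direction $u(\theta_j)$. The squared distance to $e+wu(\theta)$ is
$$r_0^2+w^2+2r_0w\cos(\theta-\theta_j).$$
So the farthest sites are the two with $\theta=\theta_j\pm\alpha$. Their directions are $u(\theta_j\pm\omega)$, where $\sin\omega=w\sin\alpha/R_0$. Give them the weights
$$\lambda_\pm=\tfrac12\bigl(1\pm\tan\theta_j\tan(\omega/2)\bigr)>0.$$
Resolving along $u(\theta_j)$ and its normal shows that
$$u(\theta_j)-\lambda_+u(\theta_j+\omega)-\lambda_-u(\theta_j-\omega)=\mu_je,\qquad\mu_j=\frac{1-\cos\omega}{\cos\theta_j}>0.$$

For (1.1), add a floor. Then (S1) holds with $\lambda_0=\mu_j$.

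For (1.2), add the site $-e$ instead. It is also nearest to $p^j$, in direction $u(\theta_j)-2\cos\theta_j\,e$. Then (S1) holds with $\lambda_{-e}=\mu_j/(2\cos\theta_j)$ and $\lambda_e=1-\lambda_{-e}$.

In both cases the vectors in (S2) are nonzero multiples of $e$ and of the normal to $u(\theta_j)$, so they form a basis. As $\alpha\to0$ we have, for each $j$,
$$p^j\to0,\qquad r_0\to1,\qquad R_0\to1+w,\qquad\frac{\mu_j}{\alpha^2}\to\frac{w^2}{2(1+w)^2}.\tag{4.1}$$
Hence all $p^j$ are sharp for small $\alpha$.

For (1.1), take $K=\emptyset$ if $n=3$ and $K=\{e\}$ if $n=4$. For (1.2), take $K=\{-e\}$ if $n=3$ and $K=\{e,-e\}$ if $n=4$. These sites are orthogonal to every $p^j$.

Choose the constants by (2.5) at $p^0=0$. By (4.1), the coefficients of $\varphi$ and $\Phi$ in $\Gamma/\gamma$ at each $p^j$ tend to one. Also, $\Phi(\cdot,y(p^j))\to\varphi$ uniformly on $[0,N]$. Thus, for small $\alpha$, the same constants match all $M$ points $p^j$. Lemma 2.3 applies to each of them with the same set $S_\delta$, and gives $MJ$ distinct local minima. □

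**Theorem 4.3** *Fix $n\ge3$. There are $c>0$ and $m_0$ such that the following holds for every $m\ge m_0$ and $\varepsilon>0$. Problems (1.1), (1.2) and (1.3) have instances with at most $m$ sites, satisfying (A2), that have at least*
$$c\,m^{2\lfloor n/2\rfloor},\qquad c\,m^{\lfloor n/2\rfloor+1},\qquad c\,m^{n-1}$$
*local optima, respectively, with values within a factor $1+\varepsilon$ of the optimum. The sites lie between two concentric spheres whose radii have ratio at most $1+\varepsilon$. In the instance of (1.2), the optimum is attained and every optimal center lies in $C(S)$.*

*Proof.* Take $M$ proportional to $m$. Lemmas 4.1 and 4.2 give the counts for every $w$. For small $\delta$ all sites have norm in $[1-w,1+2w]$, which gives the two spheres when $w$ is small. It remains to compare values.

For (1.3), the constructed values tend to $1$. If $p=\sum_st_ss$ is a convex combination of sites, then
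$$r(p)^2\le\sum_st_s\|s-p\|^2=\sum_st_s\|s\|^2-\|p\|^2\le(1+2w)^2.$$

For (1.1) and (1.2), the constructed values can be made arbitrarily close to $w$. Below, $O(\cdot)$ depends only on $n$, and $o(1)$ refers to $\delta\to0$. Let $p$ be feasible with $R(p)-r(p)\le2w$. Subtracting the squared distances to two sites $s,s'$ gives
$$|(s-s')^\top p|=O(w)(1+\|p\|).$$
For (1.2), the sites $\pm\rho e_i$ then force $\|p\|=O(w)$. In particular, for small $w$ the optimum is attained, and only at points of $C(S)$.

For (1.1), feasibility gives $\|p\|\le2$, $x(p)=o(1)$ and $z(p)\ge0$. The sites from Lemma 2.2(ii), together with a site near $e$, force $\|p\|=O(w)+o(1)$.

In every base instance the origin is sharp. For its nearest and farthest sites,
$$\|p-q\|=\|q\|-u_q^\top p+O(\|p\|^2),$$
and each such $q$ is within $o(1)$ of a site of $S_\delta$. Averaging with the weights in (S1), we obtain
$$R(p)-r(p)\ge R_0-r_0+\lambda_0z(p)-O(w^2)-o(1).$$
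Here $\lambda_0z(p)\ge0$, and $R_0-r_0$ equals $w$ or tends to $w$ as $\alpha\to0$. Choosing $w$, $\alpha$ and $\delta$ small, in this order, completes the proof. □

By Lemma 3.1 and Theorem 3.3, the largest number of vertices of a clipped Voronoi diagram is therefore $\Theta(m^{n-1})$. The same order governs regions defined by multiple reverse convex constraints of spherical type.

**Corollary 4.4** *Fix $n\ge3$. Let $Y\subset\mathbb R^n$ be a full-dimensional polytope with at most $m$ vertices, and let $G_1,\dots,G_m$ be open balls. The largest possible number of connected components of $Y\setminus\bigcup_hG_h$ is $\Theta(m^{n-1})$. If $Y$ instead has at most $m$ facets, the number is $O(m^{\lceil n/2\rceil})$.*

*Proof.* Write $G_h=\{p\mid\|p\|^2+L_h(p)<0\}$ with $L_h$ affine. The region is compact and semialgebraic, so each of its components contains a local maximum of $\|p\|^2+\min_hL_h(p)$ on $Y$. As in Lemma 3.1, that point lifts to a vertex of
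$$\{(p,B)\mid p\in Y,\ B\le L_h(p),\ h=1,\dots,m\}.$$
Lemma 3.2 and the upper bound theorem give the two upper bounds. For the lower bound, apply the last assertion of Lemma 2.3 to the instance of (1.3) in Lemma 4.1. A sublevel set of $-r$ in $C(S)$ is $C(S)$ with congruent open balls removed. □

**Corollary 4.5** *Fix $n\ge3$. The intersection of an $n$-polytope with at most $m$ vertices and an $n$-polytope with at most $m$ facets in $\mathbb R^n$ has $\Theta(m^{2\lfloor n/2\rfloor-1})$ vertices in the worst case.*

*Proof.* The upper bound is Lemma 3.2 with $\nu=0$. For the lower bound, the section $\Pi=C(V)\cap\{y=0\}$ has more than $N$ vertices by Lemma 2.2. Let $U\subset\mathbb R^{n-2}$ be a product of $\lfloor n/2\rfloor-1$ convex $M$-gons, multiplied by a segment if $n$ is odd. Intersect $C(V)$ with the product of a large square and $\delta U$, and stretch $y$ by $1/\delta$. As $\delta\to0$, the result converges to $\Pi\times U$ in the Hausdorff metric. For small $\delta$ it has at least as many vertices as this limit, which has more than $NM^{\lfloor n/2\rfloor-1}$. □

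## 5 Conclusions

We have found the worst-case order of the number of local optima of (1.1), (1.2) and (1.3) in every fixed dimension $n\ge3$. For $n\ge4$, requiring the center to lie in the convex hull raises the exponent for the out-of-roundness problem from $\lfloor n/2\rfloor+1$ to $2\lfloor n/2\rfloor$. The reason is that a hull of $m$ points can locally resemble the product of $\mathbb R^{n-2}$ with a polygon having about $m^{\lfloor n/2\rfloor}$ vertices. Each of those vertices can carry a full set of local optima in the other $n-2$ coordinates.

The running times in Theorem 3.4 are optimal for methods that list all local optima, apart from the logarithm for (1.3) when $n=4$. Whether one global optimum of (1.1) or (1.3) can be found with an exponent close to $n/2$ is not settled here.
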